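\documentclass[aps,prl,reprint]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\STr}{\operatorname{STr}}
\newcommand{\E}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\lettersection}[1]{\par\medskip\noindent\textbf{\textit{#1.---}}\ignorespaces}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newenvironment{proof}{\par\noindent\textit{Proof.}\ }{\hfill$\square$\par\medskip}

\begin{document}

\title{Heisenberg-Time Limit of Recursive Kernels in Quantum Reservoir Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A scrambler that is used again and again eventually reveals its spectrum. Wang showed that a quantum reservoir of dimension $D$, driven by an input coupling and one reused Haar unitary, has a kernel obeying a scalar recurrence at fixed history length $L$. We determine how far $L$ can grow when the reservoir starts maximally mixed and the coupling and inputs are chosen before the Haar unitary. For $2\le L\le D^{1-\delta}$, with any fixed $\delta>0$, the worst root-mean-square error over couplings and history pairs is $\sqrt L/D+L^2/D^2$, up to a factor $D^{o(1)}$ in both directions. No lower bound on the forgetting rate is assumed. Beyond the Heisenberg time $L\sim D$ the recurrence can fail completely. With a constant input and a coupling that exchanges just two basis states, $D$ times the purity is at least of order $(L/D)/\log^2(2L/D)$ for $D\le L\le D^2$, at any fixed confidence level. The kernel then reaches order $D/\log^2D$, close to its largest possible value, while the recurrence predicts at most $2$.
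\end{abstract}
\maketitle

\lettersection{Introduction}Quantum reservoir computing stores an input stream in a driven quantum system and trains a linear readout on its state~\cite{Fujii}. Wang recently identified reservoirs for which the resulting kernel is elementary~\cite{Wang}. Each input enters through a fixed coupling, the writer, and is scrambled by a fixed Haar unitary, the router. In dimension $D$, the kernel follows a scalar recurrence with root-mean-square (RMS) error $O_L(D^{-1})$. This estimate is uniform over writers, but it holds the history length $L$ fixed. The restriction matters most for long memory. A weakly coupled writer may retain inputs for a time that grows with $D$, and its kernel cannot then be reduced to a fixed window.

Long histories are hard to treat term by term. The kernel has degree of order $L$ in the router and contains exponentially many Kraus paths. The uniform Weingarten estimate of Collins and Matsumoto covers degrees up to order $D^{4/7}$~\cite{CM}, and the relative-error approximation of Haar moments in Ref.~\cite{SHH} covers degrees below $\sqrt D$. Parraud's expansions allow deterministic matrices between the unitaries, with constants that depend on the polynomial~\cite{Parraud}. Words of growing length without interleaved channels are studied in Refs.~\cite{MdlS,Davis}. To our knowledge, none of these results decides how long the recurrence survives.

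Physics suggests a candidate, the Heisenberg time $L\sim D$ at which individual router eigenphases are resolved. S\'a \textit{et al.} observed a crossover in the stationary purity of random Kraus maps at dissipation strength $1/D$~\cite{Sa}. Purification under a repeated nonunitary operator has also been linked to spectral statistics~\cite{WAG}.

Here we prove that the Heisenberg time is the limit, up to a factor $D^{o(1)}$. Below it we obtain matching upper and lower bounds on the worst-case error. Above it we construct a writer for which the same router that scrambles the memory also cools the reservoir, almost to a pure state on the scale of its entropy.

\lettersection{Model and exact kernel}We use the setting of Ref.~\cite{Wang}. An input $u\in[0,1]$ is encoded in a qubit $A$ as $|\chi(u)\rangle=\sqrt{1-u}|0\rangle+\sqrt u|1\rangle$. A writer $W\in U(2D)$ defines the channel $\Psi_u$ with Kraus operators $K_\mu(u)=(\langle\mu|\otimes I)W(|\chi(u)\rangle\otimes I)$. The reservoir evolves as
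\begin{equation}
 \rho_t=V\Psi_{u_t}(\rho_{t-1})V^\dagger,\qquad \rho_0=I/D,
\end{equation}
with one Haar-random $V\in U(D)$. Two histories $\bm u,\bm v$ give states $\rho_L,\rho_L'$ and the exact kernel $k_L=D\Tr(\rho_L\rho_L')-1$. Its recursive counterpart is
\begin{equation}
 \kappa_t=b(u_t,v_t)+a(u_t,v_t)\kappa_{t-1},\qquad\kappa_0=0,
 \label{eq:rec}
\end{equation}
where, with $\tau=\Tr/D$ and $J_u=\Psi_u(I)-I$,
\begin{align}
 a(u,v)&=\sum_{\mu,\nu}|\tau[K_\mu(u)^\dagger K_\nu(v)]|^2,\nonumber\\
 b(u,v)&=\tau(J_uJ_v).
\end{align}
Every writer satisfies $|\kappa_L|\le2$~\cite{Wang}, whereas the trivial bound on $k_L$ is $D-1$. We study
\begin{equation}
 \mathcal E(D,L)=\sup_{W,\bm u,\bm v}\bigl(\E_V|k_L-\kappa_L|^2\bigr)^{1/2}.
\end{equation}
The writer and histories may depend on $D$ and $L$, but not on $V$.

\lettersection{Sharp error below the Heisenberg time}Our first result is
\begin{equation}
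 \boxed{\ \mathcal E(D,L)=D^{o(1)}\left(\frac{\sqrt L}{D}+\frac{L^2}{D^2}\right)\ }
 \label{eq:law}
\end{equation}
as $D\to\infty$, uniformly for $2\le L\le D^{1-\delta}$ with fixed $\delta>0$ (Theorems~\ref{th:upper} and~\ref{th:lower}). The recurrence therefore holds for every writer, however long its memory, over histories almost as long as the Hilbert-space dimension. The dominant term changes at $L=D^{2/3}$.

The upper bound comes from replacing a single use of the router by an independent one. Haar invariance expresses the cost through traces in which $V$ occurs $m$ times more often than $V^\dagger$. On such functions, the Laplacian of $U(D)$ has a gap of at least $|m|D/2$ for $|m|\le D/2$. This extra factor $|m|$ keeps the cost small nearly up to the Heisenberg time. An independent router at the midpoint makes the two halves of the history compose by the rule in Eq.~\eqref{eq:rec}, and repeated bisection gives Eq.~\eqref{eq:law}. Along the way we prove that $\rho_t\preceq D^{-1+o(1)}I$ with overwhelming probability. The argument applies to any time-dependent channels with $\Psi_t(I)\preceq2I$.

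\lettersection{Writers that attain the bound}Choose orthonormal reservoir vectors $e_1,\dots,e_\ell,\xi_1,\dots,\xi_\ell$, put $S=\sum_j|\xi_j\rangle\langle e_j|$, and let
\begin{equation}
 W_\phi=\exp\bigl[-i\phi\bigl(|1\rangle\langle0|\otimes S+|0\rangle\langle1|\otimes S^\dagger\bigr)\bigr].
 \label{eq:writer}
\end{equation}
We take both histories to be constantly zero. Each step then moves population from the $e_j$ to the $\xi_j$. For $\ell\sim D/L$, the leading coefficient of $k_L-\kappa_L$ in $\phi$ shows both terms of Eq.~\eqref{eq:law}. The first is a fluctuation between routers. The second is a bias caused by the ramp $\E|\Tr V^m|^2=m$ of the spectral form factor. Analyticity in $\phi$ transfers these estimates to the full kernel at a real angle.

\lettersection{Trapping beyond the Heisenberg time}Now take $\ell=1$ and $\phi=\pi/2$. Up to phases, the writer exchanges two of the $2D$ joint basis states. On qubits it can be realized as one multiply controlled exchange gate. Our second result states that, for every $\eta>0$, there is $c_\eta>0$ such that the constant history satisfies
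\begin{equation}
 \boxed{\ 1+k_L\ge c_\eta\,\frac{L/D}{\log^2(2L/D)}\ }
 \label{eq:trap}
\end{equation}
with probability at least $1-\eta$, for each $D\le L\le D^2$ (Theorem~\ref{th:trap}). In this range, $k_L$ diverges in probability as soon as $L/D\to\infty$. At $L=D^2$ the purity is at least of order $1/\log^2D$, so the second R\'enyi entropy has fallen from $\log D$ to at most $2\log\log D+O(1)$.

The mechanism resembles subrecoil laser cooling~\cite{Bardou}. Between exchanges, the state evolves with $V$ truncated by one row and column. About $D^2/L$ modes of this matrix live for a time $L$~\cite{ZS}. Each exchange places population of order $1/D$ in each of them, and at least of order $(L/D)/\log(2L/D)$ exchanges occur. Summing the squared populations gives Eq.~\eqref{eq:trap}. The proof accounts for the nonorthogonality of these modes.

Two remarks clarify what this example shows.

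\noindent\textit{Reuse is essential.} With a fresh router at every step, Eq.~\eqref{eq:compose} gives $\E k_t\le b+a\,\E k_{t-1}$ for equal histories. The mean kernel then stays at most $2$ forever.

\noindent\textit{The excess depends on the input.} Averaging over independent uniform inputs in $\{0,1\}$ returns exactly the state $I/D$. The kernel is thus already centered for this input law, and its growth cannot be subtracted as a constant offset.

\lettersection{Discussion}Equations~\eqref{eq:law} and~\eqref{eq:trap} fix the exponent of the history length for which Wang's recurrence is valid uniformly over writers. They also show that the rate $D^{-1}$ cannot persist uniformly when $L$ grows as a power of $D$. The extremal writers act on a fraction of the reservoir of order $1/L$ or $1/D$, so they say nothing against a fixed local writer. At fixed $L$, the estimate of Ref.~\cite{Wang} remains sharper by the factor $D^{o(1)}$. We have not determined the crossover inside the window $L=D^{1-o(1)}$, or whether another writer can cool faster than Eq.~\eqref{eq:trap}.

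\clearpage
\onecolumngrid
\setcounter{secnumdepth}{2}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thesubsection}{\thesection.\Alph{subsection}}
\numberwithin{equation}{section}
\begin{center}{\large\bfseries Supplemental Material}\end{center}

Section~\ref{s:tools} estimates the effect of changing one use of the router. Section~\ref{s:norm} uses it to bound the reservoir state, and Sec.~\ref{s:upper} bounds the kernel error. Sections~\ref{s:lower} and~\ref{s:trap} analyze the two examples. The last section is independent of the others.

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for unnormalized Schatten norms, and $\|\cdot\|_{L^2}$ for the RMS over routers. For an array of numbers, $|\cdot|$ is the Euclidean norm. The letter $C$ denotes absolute constants that may change between occurrences.

In Secs.~\ref{s:tools}--\ref{s:lower}, $\delta>0$ is fixed, $L\le D^{1-\delta}$, and $D$ is large. A quantity is \emph{negligible} if it is at most $\exp(-D^c)$ for some $c>0$. We write $X\lesssim Y$ if $X\le D^\epsilon Y$ for every fixed $\epsilon>0$ and all large $D$. Both notions are uniform in $L$ and in the channels.

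\section{Changing one use of the router}
\label{s:tools}

\subsection{Kraus strings}

A channel $\Psi$ on $D\times D$ matrices is \emph{admissible} if $\|\Psi(I)\|\le2$. Writer channels are admissible because $|\chi\rangle\langle\chi|\preceq I_A$. Following a channel by a fixed unitary conjugation preserves admissibility.

Take channels $\Psi_1,\dots,\Psi_L$ with Kraus operators $K_{t,\mu}$, and allow a separate router $V_t$ at each step. For $0\le s\le t\le L$, define
\begin{equation}
 P_w^{t:s}=V_tK_{t,w_t}\cdots V_{s+1}K_{s+1,w_{s+1}},\quad
 \Phi_{t:s}(X)=\sum_wP^{t:s}_wXP_w^{t:s\,\dagger},\quad
 x_{t:s}=\Phi_{t:s}(I),\quad
 \cB=\max_{s\le t}\|x_{t:s}\|.
\end{equation}
Then $1\le\cB\le D$. The map $\Phi_{t:s}$ has norm at most $1$ on trace class and at most $\cB$ in operator norm. By interpolation, its norm on Hilbert--Schmidt space is at most $\cB^{1/2}$.

The \emph{size} of a family of matrices $(R_w)$ is
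\[
 \max\Bigl\{\Bigl\|\sum_wR_w^\dagger R_w\Bigr\|,\Bigl\|\sum_wR_wR_w^\dagger\Bigr\|\Bigr\}^{1/2}.
\]
A single matrix counts as a family with one member. We call $(P^{t:s}_w)_w$ and its adjoint family \emph{strings}. They have size at most $\cB^{1/2}$. The next lemma sums over Kraus paths without paying for their number. It is the row--column argument familiar from noncommutative Khintchine inequalities~\cite{Buchholz}.

\begin{lemma}[Contracted products]\label{l:contract}\upshape
Let $X$ be a product of families in which each index occurs at most twice, and sum over the indices that occur twice. Let $N$ be the product of the sizes.

(i) The sum of $\|X\|_2^2$ over the remaining indices is at most $DN^2$. In this bound, $D$ times the squared size of the rightmost family $(R_w)$ may be replaced by $\sum_w\|R_w\|_2^2$.

(ii) If no index remains and matrices $A_1,\dots,A_n$ are inserted anywhere in the product, its trace has modulus at most $N\prod_i\|A_i\|_n$.
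\end{lemma}

\begin{proof}
Left multiplication by $(R_w)$ acts on an array of matrices or vectors in one of two ways. It opens an index, $Y\mapsto(R_wY)_w$, or closes one, $(Y_w)\mapsto\sum_wR_wY_w$. Each map has Euclidean norm at most the size of $(R_w)$, whatever other indices are open. Applying the factors from right to left proves (i).

The same argument on vectors bounds the operator norm of a fully summed product by the product of sizes. By cyclicity, the trace in (ii) is at most $N\|A_i\|_1\prod_{j\ne i}\|A_j\|$ for each $i$. Multilinear complex interpolation of Schatten classes~\cite[Theorem 4.4.1]{BL} gives (ii).
\end{proof}

\subsection{Charged traces}

Let $T_\alpha$ be a Hermitian basis with $\Tr(T_\alpha T_\beta)=\delta_{\alpha\beta}$. Completeness gives
\begin{equation}
 \sum_\alpha\Tr(T_\alpha XT_\alpha Y)=\Tr X\,\Tr Y,\qquad
 \sum_\alpha\Tr(T_\alpha X)\Tr(T_\alpha Y)=\Tr(XY).
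 \label{eq:complete}
\end{equation}
Put $\partial^\alpha f(V)=\frac{d}{d\theta}f(e^{i\theta T_\alpha}V)|_{\theta=0}$, $\nabla=(\partial^\alpha)_\alpha$, and $\Delta=\sum_\alpha(\partial^\alpha)^2$. We say that $f$ has \emph{charge} $m$ if $f(e^{i\theta}V)=e^{im\theta}f(V)$.

\begin{lemma}[Gap for charged functions]\label{l:charge}\upshape
Let $f=(f_w)$ and $f'=(f'_w)$ be smooth arrays of charges $m$ and $-m$, where $1\le|m|\le D/2$. For every $p>0$,
\begin{align}
 \E|f|^2&\le\frac{2}{|m|D}\,\E|\nabla f|^2,\label{eq:gap}\\
 \Bigl|\E\sum_wf_wf'_w\Bigr|&\le\frac{p}{|m|D}\,\sup\E\Bigl|\sum_{w,\alpha}\partial^\alpha f_w(\widetilde V)\,\partial^\alpha f'_w(V)\Bigr|
 +e^{-p/2}\|f\|_{L^2}\|f'\|_{L^2}.\label{eq:cov}
\end{align}
The supremum is over couplings of two Haar unitaries $V,\widetilde V$.
\end{lemma}

\begin{proof}
On matrix coefficients of the irreducible representation with highest weight $\lambda\in\mathbb Z^D$, the operator $-\Delta$ equals the Casimir eigenvalue
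\begin{equation}
 \sum_i\lambda_i^2+\sum_{i<j}|\lambda_i-\lambda_j|.
 \label{eq:casimir}
\end{equation}
Charge $m$ means $\sum_i\lambda_i=m$. The expression is symmetric and convex, so it is smallest when the integer entries differ by at most one. Its minimum is $|m|(D-|m|+1)\ge|m|D/2$, which proves Eq.~\eqref{eq:gap}.

Since $\Delta$ commutes with $\partial^\alpha$, integration by parts gives the usual semigroup formula
\[
 \E\sum_wf_wf_w'=\E\sum_w(e^{t_0\Delta}f_w)f_w'
 +\int_0^{t_0}\E\sum_{w,\alpha}(e^{t\Delta}\partial^\alpha f_w)\,\partial^\alpha f_w'\,dt.
\]
Choose $t_0=p/(|m|D)$. The gap bounds the first term. In the integral, $e^{t\Delta}$ averages over the endpoint $\widetilde V$ of a Brownian motion started at $V$, and this endpoint is Haar distributed.
\end{proof}

Every nonzero value in Eq.~\eqref{eq:casimir} is at least $D$. Thus all smooth functions satisfy the Poincar\'e inequality $\operatorname{Var}f\le D^{-1}\E|\nabla f|^2$.

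Write $\partial_r^\alpha$ and $\nabla_r$ for derivatives in $V_r$ alone, and set $\cD_{r'r}=\sum_\alpha\partial_{r'}^\alpha\partial_r^\alpha$. A derivative cuts a string in two:
\[
 \partial_r^\alpha P^{t:s}=iP^{t:r}T_\alpha P^{r:s},\qquad s<r\le t.
\]
The traces below consist of alternating strings and adjoint strings over a common interval, together with matrices of charge zero. By Eq.~\eqref{eq:complete}, each term of $\cD_{r'r}$ splits such a trace into the two arcs between the cuts. Reading from left to right, each router lowers the time label by one and each adjoint router raises it by one. Consequently, \emph{the two resulting traces have charges $\pm(r-r')$} under a common phase rotation of the routers.

\subsection{A replacement estimate}

The next lemma combines a Schwinger--Dyson identity, used for repeated random unitaries by Hastings~\cite{Hastings}, with Brownian interpolation on the group, as in Ref.~\cite{Parraud}. Here the interpolation acts on one time step only.

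\begin{lemma}[One router]\label{l:replace}\upshape
Let $G(V_1,\dots,V_L)$ be real, smooth, and invariant under a phase rotation of $V_r$. Evaluate it at $V_t=VU_t$ with deterministic unitaries $U_t$, and put $g=\E_VG$. As $U_r$ varies with the others fixed, for every $p>0$,
\begin{equation}
 \sup g-\inf g\le\frac{2p}{D}\sup_{U_r}\sum_{r'\ne r}|\E_V\cD_{r'r}G|
 +2\pi\sqrt D\,e^{-p/2}\sup|\nabla_rG|.
\end{equation}
\end{lemma}

\begin{proof}
Differentiation in $V$ is $\sum_t\partial^\alpha_t$, and any such derivative has Haar mean zero. Apply this to $\partial_r^\alpha G$ and sum over $\alpha$. By bi-invariance, the Laplacian of $g$ in $U_r$ is
\[
 \Delta g=\E_V\cD_{rr}G=-\sum_{r'\ne r}\E_V\cD_{r'r}G.
\]
Phase invariance lets us restrict $U_r$ to $SU(D)$. In the Hilbert--Schmidt metric, this group has Ricci curvature $D/2$ and diameter at most $2\pi\sqrt D$. The Bakry--\'Emery gradient estimate therefore gives $\sup|\nabla e^{t\Delta}g|\le e^{-Dt/2}\sup|\nabla g|$~\cite{AGZ,BGL}. Also $|g-e^{t\Delta}g|\le t\sup|\Delta g|$. Take $t=p/D$.
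\end{proof}

\section{Norm of the reservoir state}
\label{s:norm}

The estimates above are useful once $\cB$ is small. We first bound it for independent routers. We then pass to a reused router by increasing the history length in finitely many stages.

\subsection{Independent routers}

\begin{lemma}\label{l:indep}\upshape
For every $\epsilon>0$ there is $\epsilon'>0$ with the following property. Take $n\le\sqrt D$ channels of any Kraus rank with $\|\Lambda_j(I)\|\le D^{\epsilon'}$, and follow each by an independent Haar router. Then $\Pr\{\cB>D^\epsilon\}$ is negligible.
\end{lemma}

\begin{proof}
Fix an integer $q\ge\max(32,4/\epsilon)$, and put $\epsilon'=1/(2q^2)$ and $B=D^{\epsilon'}$. For one of the channels, choose Kraus operators with $\tau(K_\mu^\dagger K_\nu)=\omega_\mu\delta_{\mu\nu}$ and $\omega_0\ge\omega_1\ge\cdots$. Set $\gamma=1-\omega_0$. Let $y\succeq0$ have $\tau(y)=1$ and $\tau(y^q)=m$, and let $Y$ be a Haar conjugate of $y$. We claim that
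\begin{equation}
 \E\,\tau[\Lambda(Y)^q]\le(1-\gamma/2)m+C_qB^q\gamma\bigl(m^{1-1/(q-1)}+m/D\bigr),
 \label{eq:onestep}
\end{equation}
where $C_q\ge1$ depends only on $q$.

Expand the left side over $\bm\mu=(\mu_1,\dots,\mu_q)$. Since $K_0$ is a contraction, Jensen's trace inequality bounds the term $\bm\mu=0$ by $\E\,\tau(K_0Y^qK_0^\dagger)=(1-\gamma)m$. For the other terms put $X_i=K_{\mu_i}^\dagger K_{\mu_{i+1}}$, cyclically. The Weingarten formula~\cite{CS} gives their sum as
\begin{equation}
 \sum_{\pi,\pi'\in S_q}D^{\#\pi+\#(\pi'^{-1}\mathsf c)-1}\operatorname{Wg}(\pi^{-1}\pi')\,
 \tau_\pi(y)\,\Xi(\pi'^{-1}\mathsf c),\qquad
 \Xi(\pi)=\sum_{\bm\mu\ne0}\tau_\pi(X_1,\dots,X_q).
 \label{eq:wg}
\end{equation}
Here $\mathsf c=(1\,2\cdots q)$, $\#\pi=q-|\pi|$ counts cycles, and $\tau_\pi$ is the product of normalized traces along them. At fixed $q$, $\operatorname{Wg}(\pi)=O(D^{-q-|\pi|})$ and $D^q\operatorname{Wg}(\mathrm{id})=1+O(D^{-2})$.

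Every $\Xi(\pi)$ has modulus at most $qB^q\gamma$. To see this, split the sum according to the first $i$ with $\mu_i\ne0$. All Kraus families then have size at most $B^{1/2}$, and the two carrying $\mu_i$ have total squared Hilbert--Schmidt norm $D\gamma$. If these two lie in different traces, rotate each to the rightmost position. If they lie in one trace, cut it into two arcs ending at them. Lemma~\ref{l:contract}(i), the bound $|\Tr X|\le\sqrt D\|X\|_2$, and Cauchy--Schwarz over shared indices bound each of the $q$ parts by $B^q\gamma$.

The numerical weight in Eq.~\eqref{eq:wg} is of order $D^{|\mathsf c|-|\pi|-|\pi^{-1}\pi'|-|\pi'^{-1}\mathsf c|}$, and the exponent is nonpositive by the triangle inequality. If $\pi$ has several cycles, log-convexity gives $\tau(y^j)\le m^{(j-1)/(q-1)}$, so $\tau_\pi(y)\le m^{1-1/(q-1)}$. If $\pi$ has one cycle, the weight is $O(1/D)$ unless $\pi=\pi'=\mathsf c$. That last term equals $[1+O(D^{-2})]m\sum_{\mu\ge1}\omega_\mu^q$. Since $\omega_\mu\le1/2$ for $\mu\ge1$, the sum is at most $\gamma/2$. This proves Eq.~\eqref{eq:onestep}.

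Put $m_*=(8C_qB^q)^{q-1}$, which is at most $D$ for large $D$. Then $C_qB^qm^{1-1/(q-1)}\le(m+m_*)/8$ and $C_qB^q\le D/8$. The right side of Eq.~\eqref{eq:onestep} is therefore at most $(1-\gamma/4)m+\gamma m_*/8$. Induction gives $\E\,\tau(x_{t:s}^q)\le m_*$ for all $s\le t$. Hence $\E\cB^q\le n^2Dm_*\le D^3$, and $\E(1/\cB)\ge D^{-3/q}$.

It remains to improve the probability. Varying the routers in directions $H_r$ changes $x_{t:s}$ at the rate $\sum_ri\Phi_{t:r}([H_r,x_{r:s}])$, whose norm is at most $2\cB^2\sum_r\|H_r\|_2$. Thus $1/\cB$ is $C\sqrt n$-Lipschitz on $U(D)^n$. For a $K$-Lipschitz function on this product, a one-sided deviation $z$ from the mean has probability at most $\exp[-Dz^2/(12K^2)]$~\cite[Corollary 17]{MM}. We obtain
\[
 \Pr\{\cB\ge2D^{3/q}\}\le\exp[-D^{1-6/q}/(Cn)],
\]
which is negligible. Finally, $2D^{3/q}\le D^\epsilon$ for large $D$.
\end{proof}

\subsection{One reused router}

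\begin{theorem}[No large eigenvalues]\label{th:norm}\upshape
Fix $\delta,\epsilon>0$. For $L\le D^{1-\delta}$ deterministic admissible channels and one Haar router used at every step, $\Pr\{\cB>D^\epsilon\}$ is negligible. In particular, every fixed moment of $\cB$ is $\lesssim1$.
\end{theorem}

\begin{proof}
We may assume $\delta\le1/4$ and $\epsilon\le\delta/30$. Let $\mathsf p(L,K)$ be the supremum of $\Pr\{\|x_{t:0}\|>K\}$ over admissible sequences of length $t\le L$. For $K\ge1$,
\begin{equation}
 \Pr\{\cB>K\}\le L^2\mathsf p(L,K),\qquad
 \mathsf p(L,K^2)\le2\,\mathsf p(\lceil L/2\rceil,K).
 \label{eq:double}
\end{equation}
The second inequality follows from $x_{t:0}\preceq\|x_{r:0}\|x_{t:r}$.

Suppose that $\mathsf p(T,D^{\epsilon'})$ is negligible for $T=\lfloor D^\beta\rfloor$ and every $\epsilon'>0$. This holds for $\beta=0$ by admissibility. We prove the assertion for $L\le\min(D^{\beta+\delta},D^{1-\delta})$. Finitely many such stages give the theorem.

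\emph{A bounded test function.} Put $p=\lfloor D^\epsilon\rfloor$, $x=x_{L:0}$, $R=(I+x)^{-1}$, and $h=I-R$. Define
\[
 G=\Tr h^p,\qquad g(U_1,\dots,U_L)=\E_VG(VU_1,\dots,VU_L).
\]
An eigenvalue of $x$ above $p$ contributes at least $1/e$ to $G$. Thus $\Pr\{\|x\|>p\}\le e\sup g$. The $U_t$ can be absorbed into the channels, so Eq.~\eqref{eq:double} applies for all their values.

\emph{The cost of one replacement.} We have $\partial h=-\partial R=R(\partial x)R$. Whenever a copy of $x$ is differentiated, write it as $\sum_wP_wP_w^\dagger$ and cut both strings at every time at which either is differentiated. Each derivative removes at most one factor $h$, exposes at most one new copy of $x$, and adds one cut.

For $r'\ne r$, the function $\cD_{r'r}G$ is thus a sum of at most $Cp^2$ terms $\pm\sum_wf_wf'_w$. Here $f_w,f_w'$ are single traces of charges $\pm(r-r')$, and $w$ collects their shared Kraus indices. Lemma~\ref{l:contract}(i) gives $|f|,|f'|\le D^C$.

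Apply Eq.~\eqref{eq:cov}. Differentiating either trace in $V$ gives at most $CpL$ terms. By Eq.~\eqref{eq:complete}, the expression $\sum_{w,\alpha}\partial^\alpha f_w(\widetilde V)\partial^\alpha f'_w(V)$ is a sum of at most $Cp^2L^2$ single traces with all Kraus indices summed. Each has undergone four derivatives. It contains at most $16$ strings, at least $p-4$ factors $h$, and some factors $R$, each evaluated at $V$ or $\widetilde V$. Both $h$ and $R$ are contractions. By Lemma~\ref{l:contract}(ii), each trace is at most
\[
 \max\{\cB(V),\cB(\widetilde V)\}^8\,\bigl[\Tr h(V)^{p-4}+\Tr h(\widetilde V)^{p-4}\bigr]
\]
in modulus. Separating eigenvalues of $h$ above and below $1/2$ gives $\Tr h^{p-4}\le16G+2^{4-p}D$. We use this when both values of $\cB$ are at most $p^2$, and use $\cB\le D$ otherwise. Since $\sum_{r'\ne r}|r-r'|^{-1}\le C\log D$,
\begin{equation}
 \sum_{r'\ne r}|\E_V\cD_{r'r}G|\le Cp^{21}\frac{L^2\log D}{D}\,g
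 +D^C\bigl[\mathsf p(L,p^2)+e^{-p/2}\bigr].
 \label{eq:relative}
\end{equation}
The main error is proportional to $g$ itself. This allows us to exclude even a single outlying eigenvalue.

\emph{Replacing the ends of blocks.} Divide the history into $n\le3D^\delta$ blocks of length at most $T$. Let $\bar g$ be the Haar average of $g$ over the $U_r$ at the block ends. The routers at these times are then independent of one another and of $V$.

Condition on $V$, and regard each block without its last router as one channel. Choose $\epsilon'$ from Lemma~\ref{l:indep} for the exponent $\epsilon/2$. By the induction hypothesis, all blocks satisfy the assumption of that lemma outside a negligible event. Hence $\|x\|\le D^{\epsilon/2}$ outside a negligible event, and there $G\le D\exp[-p/(1+D^{\epsilon/2})]$. Since $G\le D$ always, $\bar g$ is negligible, uniformly in the remaining $U_t$.

Apply Lemma~\ref{l:replace} at the $n$ block ends, using Eq.~\eqref{eq:relative} and $|\nabla_rG|\le D^C$. This gives
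\[
 \sup g\le\sup\bar g+Cnp^{22}\frac{L^2\log D}{D^2}\sup g+D^C\bigl[\mathsf p(L,p^2)+e^{-p/2}\bigr].
\]
The coefficient of $\sup g$ on the right is $O(D^{-8\delta/30}\log D)$, so that term can be absorbed. The argument also covers every shorter length. With Eq.~\eqref{eq:double}, we find
\[
 \mathsf p(L,p)\le D^C\bigl[\mathsf p(\lceil L/2\rceil,p)+e^{-D^c}\bigr],
\]
with one $c>0$ throughout this stage. After $O(\log D)$ iterations we reach $\mathsf p(1,p)=0$. Therefore $\mathsf p(L,p)\le\exp(C\log^2D-D^c)$, which is negligible.
\end{proof}

\section{Upper bound on the kernel error}
\label{s:upper}

\subsection{Coefficients of a block}

Take two deterministic admissible sequences, distinguished by a prime, with the same routers. From now on $\cB$ is the maximum over both. Set $J_t=\Psi_t(I)-I$, $a_t=\sum_{\mu,\nu}|\tau(K_{t,\mu}^\dagger K'_{t,\nu})|^2$, and $b_t=\tau(J_tJ'_t)$. An interval $\cI=(s,t]$ has exact and recursive coefficients
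\begin{equation}
 \hat a_\cI=\sum_{w,w'}|\tau(P_w^{t:s\,\dagger}P_{w'}'^{\,t:s})|^2,\quad
 \hat b_\cI=\tau(x_{t:s}x'_{t:s})-1,\qquad
 a_\cI=\prod_{j\in\cI}a_j,\quad
 b_\cI=\sum_{j\in\cI}b_j\prod_{j<i\le t}a_i.
\end{equation}
The two pairs agree on intervals of length one. For $\cI=(0,L]$, they give $\hat b_\cI=k_L$ and $b_\cI=\kappa_L$. Cauchy--Schwarz shows that $0\le\hat a_\cI\le1$. Also $\hat a_\cI=D^{-2}\STr(\Phi_{t:s}^*\Phi'_{t:s})$, where $\STr$ is the trace of a linear map on matrices.

Write $\gamma_\cI=1-a_\cI$ for the memory lost over $\cI$. A block that loses little memory also injects little and responds weakly to the router.

\begin{lemma}[Weak loss]\label{l:weak}\upshape
For all routers and every $r\in\cI$,
\begin{equation}
 |\hat b_\cI|\le4\cB\gamma_\cI,\qquad
 |\nabla_r\hat b_\cI|^2\le\frac{C\cB^3\gamma_\cI}{D},\qquad
 |\nabla_r\hat a_\cI|^2\le\frac{C\cB^2(1-\hat a_\cI)}{D}.
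\end{equation}
\end{lemma}

\begin{proof}
Choose orthogonal Kraus operators for $\Psi_j$, with largest weight $\omega_0$. Bessel's inequality gives $a_j\le\omega_0$. The injection
\[
 J_j=\sum_{\mu\ge1}K_\mu K_\mu^\dagger-(I-K_0K_0^\dagger)
\]
is a difference of positive matrices of normalized trace $1-\omega_0$. Hence $\tau|J_j|\le2(1-a_j)$. Channels contract the trace norm, so $M_r=x_{r:s}-I$ satisfies
\[
 \tau|M_r|\le2\min\Bigl\{1,\sum_{j\in\cI}(1-a_j)\Bigr\}\le4\gamma_\cI,\qquad\|M_r\|\le\cB.
\]
The same holds for $M_r'$. The first two bounds follow from $\hat b_\cI=\tau(M_tM_t')$ and
\[
 \partial_r^\alpha\hat b_\cI=i\tau\bigl(T_\alpha[M_r,\Phi^*_{t:r}(M'_t)]\bigr)+i\tau\bigl(T_\alpha[M'_r,\Phi'^*_{t:r}(M_t)]\bigr).
\]

For the third, replace $V_r$ by $e^{i\theta H}V_r$ with $\|H\|_2=1$, and let $\mathcal H=[H,\cdot\,]$. Then
\[
 \hat a_\cI(\theta)=D^{-2}\STr(\mathcal Xe^{i\theta\mathcal H}\mathcal Ye^{-i\theta\mathcal H}),\qquad
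 \mathcal X=\Phi_{t:r}^*\Phi'_{t:r},\quad\mathcal Y=\Phi'_{r:s}\Phi^*_{r:s}.
\]
Both fixed maps have norm at most $\cB$ on Hilbert--Schmidt space, and $\STr\mathcal H^2\le2D$. So $|\hat a_\cI''(\theta)|\le8\cB^2/D$ for all real $\theta$. A nonnegative function on $\mathbb R$ with $f''\le K$ satisfies $|f'|^2\le2Kf$. Apply this to $1-\hat a_\cI$.
\end{proof}

\begin{lemma}[One independent router]\label{l:mid}\upshape
Let $(F,\mu)$ be $(\hat a_\cI,a_\cI)$ or $(\hat b_\cI,b_\cI)$, and let $n=|\cI|$. For $r\in\cI$, let $\overline F$ be the Haar average of $F$ over $V_r$ alone. When all remaining routers equal one Haar unitary,
\begin{equation}
 \|F-\mu\|_{L^2}-\|\overline F-\mu\|_{L^2}\lesssim
 \varphi_\cI:=\frac{\sqrt{n\gamma_\cI}}{D}+\frac{n^2}{D^2}.
\end{equation}
\end{lemma}

\begin{proof}
Put $V_r=VU_r$ and $V_j=V$ for $j\ne r$. We first show that, uniformly in $U_r$ and for $m=|r-r'|\ne0$,
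\begin{equation}
 \|\cD_{r'r}F\|_{L^2}\lesssim\frac{n^2}{mD}.
 \label{eq:mixed}
\end{equation}
Let $f$ be any array of traces produced by a splitting. It has charge $\pm m$ and contains a bounded number of strings. Its derivative in $V$ has at most $Cn$ terms, so Lemma~\ref{l:contract}(i) gives $|\nabla f|^2\le Cn^2D\cB^C$. Apply Eq.~\eqref{eq:gap} to $f\otimes f$, whose charge is $\pm2m$. Cauchy--Schwarz and Theorem~\ref{th:norm} give
\[
 \E|f|^4\le\frac4{mD}\E\bigl(|f|^2|\nabla f|^2\bigr),\qquad\text{hence}\qquad
 (\E|f|^4)^{1/2}\lesssim n^2/m.
\]
For $F=\hat b_\cI$, the function $\cD_{r'r}F$ is a sum of boundedly many terms of modulus at most $|f||f'|/D$. This proves Eq.~\eqref{eq:mixed} in that case.

For $F=\hat a_\cI$, write $F=|z|^2$ with $z_{ww'}=\tau(P_w^\dagger P'_{w'})$ and $|z|\le1$. Then
\[
 |\cD_{r'r}F|\le2|\cD_{r'r}z|+2|\nabla_{r'}z||\nabla_rz|.
\]
The first term is again bounded by a sum of products $|f||f'|/D$. The second is at most $C\cB^C/D$ by Lemma~\ref{l:contract}(i). Thus Eq.~\eqref{eq:mixed} holds in both cases.

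Now take $G=(F-\mu)^2$ and $E^2=\sup_{U_r}\E_VG$. Since $1-\hat a_\cI\le\gamma_\cI+|\hat a_\cI-a_\cI|$, Lemma~\ref{l:weak} and Theorem~\ref{th:norm} give $\E|\nabla_jF|^2\lesssim(\gamma_\cI+E)/D$ for every $j\in\cI$. The product rule
\[
 \cD_{r'r}G=2\nabla_{r'}F\cdot\nabla_rF+2(F-\mu)\cD_{r'r}F
\]
and Eq.~\eqref{eq:mixed} then yield $\sum_{r'\ne r}|\E\cD_{r'r}G|\lesssim(n\gamma_\cI+n^2E)/D$.

The Haar average of $\E_VG$ over $U_r$ is $\|\overline F-\mu\|_{L^2}^2+\E\operatorname{Var}_{V_r}F$. By the Poincar\'e inequality, the variance term is $\lesssim(\gamma_\cI+E)/D^2$. Apply Lemma~\ref{l:replace} with $p$ an arbitrarily small power of $D$. Its last term is negligible because $|\nabla_rG|\le D^C$. We obtain
\[
 E^2-\|\overline F-\mu\|_{L^2}^2\lesssim\frac{n\gamma_\cI}{D^2}+\frac{n^2}{D^2}E+D^{-4}.
\]
Solving this quadratic inequality proves the lemma, since $\|F-\mu\|_{L^2}\le E$.
\end{proof}

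\subsection{Bisection of the history}

\begin{theorem}[Long-history kernel error]\label{th:upper}\upshape
Fix $\delta,\epsilon>0$. For $D\ge D_0(\delta,\epsilon)$ and $L\le D^{1-\delta}$, any two deterministic admissible sequences started at $I/D$ and sharing one Haar router satisfy
\begin{equation}
 \|k_L-\kappa_L\|_{L^2}\le D^\epsilon\left(\frac{\sqrt L}{D}+\frac{L^2}{D^2}\right).
\end{equation}
\end{theorem}

\begin{proof}
Split $\cI=(s,t]$ at its midpoint $r$ into an earlier part, labeled $1$, and a later part, labeled $2$. Let
\[
 \tilde a=\frac{D^2\hat a-1-\hat b}{D^2-1}=\hat a+O(\cB/D^2)
\]
be the normalized trace of $\Phi^*\Phi'$ compressed to traceless matrices. Unitary conjugation acts irreducibly on this space, and channels preserve it. Averaging over $V_r$ with Schur's lemma gives the exact composition rules
\begin{equation}
 \overline{\tilde a_\cI}=\tilde a_2\tilde a_1,\qquad
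 \overline{\hat b_\cI}=\hat b_2+\tilde a_2\hat b_1.
 \label{eq:compose}
\end{equation}
Replacing $\tilde a$ by $\hat a$ costs $\lesssim D^{-2}$ in $L^2$. The recursive coefficients obey $a_\cI=a_2a_1$ and $b_\cI=b_2+a_2b_1$.

Put $\alpha_\cI=\|\hat a_\cI-a_\cI\|_{L^2}$. We have $\hat a_2\hat a_1-a_2a_1=(\hat a_2-a_2)\hat a_1+a_2(\hat a_1-a_1)$ and $\hat a_1\le1$. Lemma~\ref{l:mid} therefore gives, for any fixed $\epsilon'>0$,
\begin{equation}
 \alpha_\cI\le\alpha_2+a_2\alpha_1+D^{\epsilon'}\varphi_\cI.
 \label{eq:tree}
\end{equation}
Iterate down to intervals of length one, where the error is zero. A subinterval $\mathcal J$ receives the weight $w_{\mathcal J}=\prod_{\max\mathcal J<j\le t}a_j\le1$. The subintervals at one depth are disjoint, so telescoping gives $\sum_{\mathcal J}w_{\mathcal J}\gamma_{\mathcal J}\le1$. By Cauchy--Schwarz, with $n=|\cI|$,
\[
 \sum_{\mathcal J}w_{\mathcal J}\varphi_{\mathcal J}
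 \le\frac1D\Bigl(\sum_{\mathcal J}|\mathcal J|\Bigr)^{1/2}\Bigl(\sum_{\mathcal J}w_{\mathcal J}\gamma_{\mathcal J}\Bigr)^{1/2}
 +\sum_{\mathcal J}\frac{|\mathcal J|^2}{D^2}
 \le\frac{\sqrt n}{D}+\frac{n^2}{D^2}.
\]
There are $O(\log D)$ depths. Thus $\alpha_\cI\lesssim\sqrt n/D+n^2/D^2$ for every interval.

For the other coefficient, write
\[
 \hat b_2+\hat a_2\hat b_1-b_\cI=(\hat b_2-b_2)+a_2(\hat b_1-b_1)+(\hat a_2-a_2)\hat b_1.
\]
By Lemma~\ref{l:weak} and Theorem~\ref{th:norm}, the last term has $L^2$ norm $\lesssim\gamma_\cI\alpha_2+D^{-2}\lesssim\varphi_\cI$. Hence $\|\hat b_\cI-b_\cI\|_{L^2}$ also satisfies Eq.~\eqref{eq:tree}. The same summation for $\cI=(0,L]$ finishes the proof.
\end{proof}

\section{A matching lower bound}
\label{s:lower}

Use the writer in Eq.~\eqref{eq:writer} with $\ell=\lfloor D/(2L)\rfloor$ and both histories constantly zero. Put $Z=SS^\dagger-S^\dagger S$. Then $Z$ is traceless, $Z^2$ is a projector, and $\nu=\tau(Z^2)=2\ell/D$ lies in $[1/(2L),1/L]$. The local quantities are
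\begin{equation}
\begin{gathered}
 K_0=I-(1-\cos\phi)S^\dagger S,\qquad K_1=-i\sin\phi\,S,\qquad J=\sin^2\!\phi\,Z,\\
 a=\bigl(1-\tfrac\nu2\sin^2\!\phi\bigr)^2+\bigl(\tfrac\nu2\sin^2\!\phi\bigr)^2,\qquad b=\nu\sin^4\!\phi.
\end{gathered}
 \label{eq:local}
\end{equation}
At fixed $D$ and $L$, we have $D\rho_L-I=\phi^2\sum_{j=1}^LV^jZV^{-j}+O(\phi^4)$. The coefficient of $\phi^4$ in $k_L-\kappa_L$ is therefore
\begin{equation}
 Q=\sum_{0<|m|<L}(L-|m|)\,\tau(ZV^mZV^{-m}).
\end{equation}

\subsection{Bias and fluctuation of the leading coefficient}

\begin{lemma}\label{l:Q}\upshape
For $2\le L\le D/15$,
\begin{equation}
 \E Q=\frac{2\nu}{D^2-1}\binom L3,\qquad\operatorname{Var}Q\ge\frac{\nu^2L^3}{20D^2}.
\end{equation}
In particular, $\|Q\|_{L^2}\ge C^{-1}(\sqrt L/D+L^2/D^2)$.
\end{lemma}

\begin{proof}
We use $\E|\Tr V^m|^2=m$ for $1\le m\le D$~\cite{DE}. Conjugation invariance gives $\E\,\tau(ZV^mZV^{-m})=\nu(m-1)/(D^2-1)$. Summing over $m$ gives the mean.

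For the variance, condition on the eigenphases $\theta_i$ of $V$. Its eigenbasis $U$ may be taken Haar distributed. Define
\[
 f(\theta)=\sum_{0<|m|<L}(L-|m|)e^{im\theta},\qquad f_{ij}=f(\theta_i-\theta_j),\qquad
 \mathsf F=\sum_{i,j}f_{ij}|ij\rangle\langle ji|.
\]
Then $Q=D^{-1}\Tr[\mathsf F\,(U^\dagger ZU)^{\otimes2}]$. Both operators preserve the symmetric and antisymmetric subspaces. Let $\Sigma$ project onto the symmetric one.

The operators on the symmetric subspace split into those of the form $\Sigma(X\otimes I)\Sigma$ and an irreducible complement of highest weight $(2,0,\dots,0,-2)$. This complement has dimension at most $D^4$, and it does not occur among operators on the antisymmetric subspace. If $\mathcal P$ projects onto it, Schur orthogonality gives
\begin{equation}
 \operatorname{Var}_UQ\ge D^{-6}\,\|\mathcal P(\Sigma\mathsf F)\|_2^2\,\|\mathcal P(\Sigma Z^{\otimes2})\|_2^2.
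 \label{eq:schur}
\end{equation}
Direct expansion gives $\|\Sigma(X\otimes I)\Sigma\|_2^2=[(D+2)\|X\|_2^2+|\Tr X|^2]/4$. Hence every operator $O$ on the symmetric subspace obeys
\[
 \|\mathcal PO\|_2^2\ge\|O\|_2^2-\frac4D\|\Tr_2O\|_2^2,
\]
where $\Tr_2$ is the partial trace over the second factor.

For $O=\Sigma Z^{\otimes2}$, we have $\|O\|_2^2=(\nu^2D^2+\nu D)/2$ and $\Tr_2O=Z^2/2$. Thus $\|\mathcal PO\|_2^2\ge\nu^2D^2/2$.

For $O=\Sigma\mathsf F$, the function $f^2$ has nonnegative Fourier coefficients, so
\[
 \|O\|_2^2\ge\frac12\sum_{i,j}f_{ij}^2=\frac12\sum_m\widehat{f^2}(m)|\Tr V^m|^2
 \ge D^2\sum_{j=1}^{L-1}j^2\ge\frac{D^2L^3}{8}.
\]
Its partial trace is diagonal, with entries $(f_{ii}+\sum_jf_{ij})/2$. Therefore
\[
 \frac4D\,\E\|\Tr_2O\|_2^2\le\E\Bigl(L^2+2L\sum_{m=1}^{L-1}|\Tr V^m|\Bigr)^2\le2L^4+4L^5\le5L^5.
\]
For $L\le D/15$, these estimates give $\E\|\mathcal PO\|_2^2\ge D^2L^3/10$. Averaging Eq.~\eqref{eq:schur} over the eigenphases proves the variance bound.
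\end{proof}

\subsection{From the coefficient to a physical writer}

A large Taylor coefficient could be canceled by higher orders. We exclude this by bounding the kernel on a complex disk whose radius is an arbitrarily small inverse power of $D$.

\begin{theorem}[Sharpness]\label{th:lower}\upshape
Fix $\delta,\epsilon>0$. For $D\ge D_0(\delta,\epsilon)$ and $2\le L\le D^{1-\delta}$, there is a deterministic real $\phi$ such that $W_\phi$ and the constant histories satisfy
\begin{equation}
 \|k_L-\kappa_L\|_{L^2}\ge D^{-\epsilon}\left(\frac{\sqrt L}{D}+\frac{L^2}{D^2}\right).
\end{equation}
\end{theorem}

\begin{proof}
Assume $\epsilon\le1$ and put $\epsilon'=\epsilon/13$. The auxiliary channel $X\mapsto(1-\nu)X+\tau(X)Z^2$ is admissible. For this channel,
\[
 x_{L:0}=(1-\nu)^LI+\sum_{j=1}^L(1-\nu)^{j-1}V^jZ^2V^{-j}\succeq e^{-1}\sum_{j=1}^LV^jZ^2V^{-j}.
\]
Let $\mathcal C$ be the block column with entries $Z^2V^{t-1}$, $1\le t\le L$. Then $\mathcal C^\dagger\mathcal C$ is unitarily conjugate to the last sum. By Theorem~\ref{th:norm}, $\|\mathcal C\|^2\le eD^{\epsilon'}$ on an event $\Omega$ with negligible complement.

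Let $\mathcal T$ be the strictly lower block-triangular part of $\mathcal C\mathcal C^\dagger$. Repeated bisection writes it as a sum of $\lceil\log_2L\rceil$ direct sums of submatrices. Hence $\|\mathcal T\|\le\lceil\log_2L\rceil\|\mathcal C\|^2$.

Now retain all $L$ input qubits. The writer acting on the $t$th one is $I+A_t$, where $A_t=Z^2A_tZ^2$ and $\|A_t\|\le2|\phi|$ for complex $|\phi|\le1$. With $\mathcal A=\operatorname{diag}(A_1,\dots,A_L)$, expansion of the joint evolution gives
\begin{equation}
 \mathcal U(\phi)=V(I+A_L)\cdots V(I+A_1)
 =V^L\bigl[I+\mathcal C^\dagger\mathcal A(I-\mathcal T\mathcal A)^{-1}\mathcal C\bigr].
\end{equation}
Here $\mathcal C$ and $\mathcal T$ act trivially on the qubits. On $\Omega$, it follows that $\|\mathcal U(\phi)\|\le2$ for $|\phi|\le D^{-2\epsilon'}$.

The analytic continuation of $\rho_L$ is the partial trace of
\[
 \mathcal U(\phi)\bigl(|0\cdots0\rangle\langle0\cdots0|\otimes I/D\bigr)\mathcal U(\bar\phi)^\dagger,
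\]
so its trace norm is at most $4$. Thus $|k_L|\le16D+1$. Equation~\eqref{eq:local} gives $|a|\le1+C/L$ and $|b|\le C/L$, so $|\kappa_L|\le C$. The analytic function $\mathbf 1_\Omega(k_L-\kappa_L)$ is therefore bounded by $D^2$ on this disk.

Put $N=\lceil5/\epsilon'\rceil$. By Cauchy's estimate, this function differs from its Taylor polynomial of degree $N$ by at most $2D^{-3}$ on $[0,D^{-3\epsilon'}]$. Interpolate the polynomial at $N+1$ equally spaced points $\phi_j$ of that interval. Its fourth coefficient is $\mathbf 1_\Omega Q$, so
\[
 D^{-12\epsilon'}\|\mathbf 1_\Omega Q\|_{L^2}
 \le C_N\Bigl(\max_j\|(k_L-\kappa_L)(\phi_j)\|_{L^2}+2D^{-3}\Bigr),
\]
where $C_N$ depends only on $N$. Since $|Q|\le L^2$, removing the indicator costs a negligible amount. Lemma~\ref{l:Q} shows that one of the $\phi_j$ has the required error.
\end{proof}

\section{Trapping in long-lived modes}
\label{s:trap}

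In this section $D\ge2$, $D\le L\le D^2$, $s=L/D$, and $d=D-1$. Take $\ell=1$ and $\phi=\pi/2$ in Eq.~\eqref{eq:writer}, and write $\xi=\xi_1$. For input zero, the Kraus operators are $I-|e_1\rangle\langle e_1|$ and $-i|\xi\rangle\langle e_1|$. Decompose the router along $\mathbb Ce_1\oplus e_1^\perp$ as
\[
 V=\begin{pmatrix}v&\beta\\ \zeta&V_\perp\end{pmatrix}.
\]
The state $\varrho_t=V^\dagger\rho_tV$ is supported on $e_1^\perp$ for $t\ge1$. With the exchange probabilities $j_t=\langle e_1|\rho_t|e_1\rangle$, iteration gives
\begin{equation}
 \varrho_t=\frac1DV_\perp^{t-1}(V_\perp^\dagger)^{t-1}
 +\sum_{m=0}^{t-1}j_{t-1-m}\,V_\perp^m|\xi\rangle\langle\xi|(V_\perp^\dagger)^m.
 \label{eq:renewal}
\end{equation}
The law of $V$ is invariant under conjugations fixing $e_1$. We may therefore take $\xi$ uniform on the unit sphere of $e_1^\perp$ and independent of $V$, without changing the law of $k_L$.

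The eigenvalues $z_1,\dots,z_d$ of $V_\perp$ have joint density proportional to $\prod_{i<j}|z_i-z_j|^2$ on the unit disk~\cite[Eq.~(16)]{ZS}. For a function $0\le y\le1$ on the disk, let $Y$ be the matrix of multiplication by $y$ in the orthonormal functions $\sqrt{j/\pi}\,z^{j-1}$, $1\le j\le d$. Then $0\preceq Y\preceq I$, and Andr\'eief's identity gives
\begin{equation}
 \E\prod_j[1-y(z_j)]=\det(I-Y)\le e^{-\Tr Y},\qquad\Tr Y=\E\sum_jy(z_j).
 \label{eq:det}
\end{equation}
For radial $y$, the matrix $Y$ is diagonal. As in Kostlan's argument~\cite{Kostlan}, the unordered squared moduli are thus distributed as independent variables with distribution functions $x^j$ on $[0,1]$, $1\le j\le d$.

\subsection{Time between exchanges}

Eigenvalues alone do not usually control powers of a nonnormal matrix. Here they do, through the generating function of return amplitudes used by Gr\"unbaum \textit{et al.}~\cite{GVWW}.

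\begin{lemma}[Truncated dwell time]\label{l:dwell}\upshape
With $N_m=\|V_\perp^m\|_2^2$, one has $\sum_{m=0}^{L-1}\E N_m\le CD^2\log(2s)$.
\end{lemma}

\begin{proof}
Unitarity gives $V_\perp V_\perp^\dagger=I-\zeta\zeta^\dagger$ and $V_\perp^\dagger V_\perp=I-\beta^\dagger\beta$. For $q_m=\|V_\perp^m\zeta\|^2$, it follows that
\[
 N_m-N_{m+1}=q_m,\qquad q_m-q_{m+1}=|\beta V_\perp^m\zeta|^2,\qquad N_0=d,\qquad q_0=1-|v|^2.
\]
Let $\Theta(w)=v+w\beta(I-wV_\perp)^{-1}\zeta$, and let $\langle\cdot\rangle$ denote the average over the circle $|w|^2=x:=1-1/L$. Parseval's identity gives $\langle|\Theta|^2\rangle=1-L^{-1}\sum_{m\ge0}x^mq_m$. Consequently,
\begin{equation}
 \sum_{m\ge0}x^mN_{m+1}=Ld-L^2\bigl(1-\langle|\Theta|^2\rangle\bigr).
 \label{eq:dwell}
\end{equation}

Compute the determinant of $V\operatorname{diag}(1,wI)-\operatorname{diag}(0,I)$ first by a Schur complement, and then after multiplication by $V^\dagger$. This gives $|\Theta(w)\det(I-wV_\perp)|=|\det(wI-V_\perp^\dagger)|$, or
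\[
 |\Theta(w)|^2=\prod_j[1-y(z_j)],\qquad y(z)=\frac{1-|z|^2}{L|1-wz|^2}\in[0,1].
\]
By rotation invariance, $\mu=\E\sum_jy(z_j)$ is constant on the circle. With $g=1-|z|^2$, the angular average of $y$ is $g/[L(1-x|z|^2)]$. It lies between $L^{-1}-L^{-2}(g+1/L)^{-1}$ and $L^{-1}$.

In the independent description of the moduli, each $g$ has density at most $D$. Splitting at $g=1/D$ gives $\E(g+1/L)^{-1}\le D\log(1+s)+D$. Hence
\[
 \frac dL-\frac{CD^2\log(2s)}{L^2}\le\mu\le\frac dL.
\]
Equation~\eqref{eq:det} gives $\E|\Theta(w)|^2\le e^{-\mu}\le1-\mu+\mu^2/2$. The expectation of Eq.~\eqref{eq:dwell} is therefore at most $CD^2\log(2s)$. Since $x^m\ge1/e$ for $m<L$, the lemma follows.
\end{proof}

\subsection{Growth of the kernel}

\begin{theorem}[Failure beyond the Heisenberg time]\label{th:trap}\upshape
For every $\eta\in(0,1)$ there is $c_\eta>0$ such that, for all $D\ge2$ and $D\le L\le D^2$, the two-state exchange writer and the constant zero histories satisfy
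\begin{equation}
 \Pr_V\left\{1+k_L\ge c_\eta\frac{L/D}{\log^2(2L/D)}\right\}\ge1-\eta.
\end{equation}
\end{theorem}

\begin{proof}
Equal histories have $k_L\ge0$. By decreasing $c_\eta$, we may assume that $s$ exceeds any given constant depending on $\eta$. We discard three events, each of probability at most $\eta/3$.

\emph{Many exchanges occur.} Put $\mathcal N=\sum_{t=0}^{L-1}j_t$. Take the trace of Eq.~\eqref{eq:renewal} and sum over $1\le t\le L$:
\[
 L\le\frac1D\sum_{m<L}N_m+\mathcal N\sum_{m<L}\|V_\perp^m\xi\|^2.
\]
We have $\E_\xi\|V_\perp^m\xi\|^2=N_m/d$. By Lemma~\ref{l:dwell} and Markov's inequality, the first term and the coefficient of $\mathcal N$ are both at most $C\eta^{-1}D\log(2s)$ outside the first event. For large $s$, this forces
\begin{equation}
 \mathcal N\ge\frac{\eta s}{C\log(2s)}.
 \label{eq:jumps}
\end{equation}

\emph{Many modes are slow.} Put $\lambda=96/\eta$ and assume $s\ge\lambda$. Call $z_j$ slow if $|z_j|^{2L}\ge e^{-\lambda}$. The number $n$ of slow eigenvalues is a sum of independent Bernoulli variables with parameters $1-e^{-\lambda j/L}\ge\lambda j/(2L)$. Hence $\E n\ge\lambda D^2/(8L)\ge\lambda/8$. Chebyshev's inequality gives $\Pr\{n<\E n/2\}\le32/\lambda$. Outside this second event, $n\ge D/s\ge1$.

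\emph{The slow modes collect population.} Let $\Pi$ be the orthogonal projector onto the invariant subspace of $V_\perp^\dagger$ belonging to the conjugates of the slow eigenvalues. It has rank $n$, and $\Pi V_\perp=\Pi V_\perp\Pi$. Since $V_\perp$ is a contraction, $\|\Pi V_\perp^m\xi\|$ is nonincreasing in $m$. Equation~\eqref{eq:renewal} and Schur's eigenvalue inequality give
\[
 \Tr(\Pi\varrho_L)\ge\mathcal N\|\Pi V_\perp^L\xi\|^2,\qquad\|\Pi V_\perp^L\|_2^2\ge ne^{-\lambda}.
\]
Given $V$, the ratio $X=\|\Pi V_\perp^L\xi\|^2/\|\Pi V_\perp^L\|_2^2$ is a convex combination of squared coordinates of $\xi$ in an orthonormal basis. Each squared coordinate is at most $t$ with probability at most $Dt$. Convexity of $t^{-1/2}$ then gives $\E_\xi X^{-1/2}\le2\sqrt D$. Outside a third event, $X\ge\eta^2/(36D)$.

Thus $\Tr(\Pi\varrho_L)\ge c'_\eta\mathcal Nn/D$ with $c'_\eta=\eta^2e^{-\lambda}/36$. By Cauchy--Schwarz, $n\ge D/s$, and Eq.~\eqref{eq:jumps},
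\[
 1+k_L=D\Tr\varrho_L^2\ge\frac Dn[\Tr(\Pi\varrho_L)]^2\ge(c'_\eta)^2\mathcal N^2\frac nD\ge c_\eta\frac{s}{\log^2(2s)}.
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{Fujii} K. Fujii and K. Nakajima, Phys. Rev. Applied \textbf{8}, 024030 (2017).
\bibitem{Wang} C. Wang, Emergent recursive kernels in quantum reservoir computing, arXiv:2610.34430 (2026).
\bibitem{CM} B. Collins and S. Matsumoto, Weingarten calculus via orthogonality relations: new applications, arXiv:1701.04493 (2017).
\bibitem{SHH} T. Schuster, J. Haferkamp, and H.-Y. Huang, Random unitaries in extremely low depth, Science \textbf{389}, 92 (2025).
\bibitem{Parraud} F. Parraud, arXiv:2005.13834 (2020); arXiv:2302.02943 (2023).
\bibitem{MdlS} M. Magee and M. de la Salle, Strong asymptotic freeness of Haar unitaries in quasi-exponential dimensional representations, arXiv:2409.03626 (2024).
\bibitem{Davis} E. Davis, Finite-order independence: stability, lifting, and strong convergence, arXiv:2611.41877 (2026).
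\bibitem{Sa} L. S\'a, P. Ribeiro, T. Can, and T. Prosen, Spectral transitions and universal steady states in random Kraus maps and circuits, arXiv:2007.04326 (2020).
\bibitem{WAG} Y.-C. Wang, E. Altman, and S. J. Garratt, Stability of quantum chaos against weak non-unitarity, arXiv:2512.02934 (2025).
\bibitem{Bardou} F. Bardou, J.-P. Bouchaud, O. Emile, A. Aspect, and C. Cohen-Tannoudji, Subrecoil laser cooling and L\'evy flights, Phys. Rev. Lett. \textbf{72}, 203 (1994).
\bibitem{ZS} K. \.Zyczkowski and H.-J. Sommers, Truncations of random unitary matrices, J. Phys. A \textbf{33}, 2045 (2000), arXiv:chao-dyn/9910032.
\bibitem{Buchholz} A. Buchholz, Operator Khintchine inequality in non-commutative probability, Math. Ann. \textbf{319}, 1 (2001).
\bibitem{BL} J. Bergh and J. L\"ofstr\"om, \emph{Interpolation Spaces} (Springer, 1976).
\bibitem{Hastings} M. B. Hastings, Random unitaries give quantum expanders, Phys. Rev. A \textbf{76}, 032315 (2007).
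\bibitem{AGZ} G. W. Anderson, A. Guionnet, and O. Zeitouni, \emph{An Introduction to Random Matrices} (Cambridge University Press, 2010), Sec.~4.4 and Appendix~F.
\bibitem{BGL} D. Bakry, I. Gentil, and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators} (Springer, 2014), Chap.~3.
\bibitem{CS} B. Collins and P. \'Sniady, Commun. Math. Phys. \textbf{264}, 773 (2006).
\bibitem{MM} E. S. Meckes and M. W. Meckes, Spectral measures of powers of random matrices, Electron. Commun. Probab. \textbf{18} (2013), arXiv:1210.2681.
\bibitem{DE} P. Diaconis and S. N. Evans, Linear functionals of eigenvalues of random matrices, Trans. Amer. Math. Soc. \textbf{353}, 2615 (2001).
\bibitem{Kostlan} E. Kostlan, On the spectra of Gaussian matrices, Linear Algebra Appl. \textbf{162--164}, 385 (1992).
\bibitem{GVWW} F. A. Gr\"unbaum, L. Vel\'azquez, A. H. Werner, and R. F. Werner, Recurrence for discrete time unitary evolutions, Commun. Math. Phys. \textbf{320}, 543 (2013).
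\end{thebibliography}

\end{document}
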